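# Learning Nash Equilibria of Monotone Games via One-Bit Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous games whose agents never see a payoff. An agent can only learn which of two of its own actions it prefers. This feedback hides the gradient magnitudes on which the usual analysis of monotone games depends. We show that monotone games with a Lipschitz Jacobian can nevertheless be solved with polynomially many comparisons. For $K$ agents sharing $d$ coordinates equally, an uncoupled rule with one comparison per agent per round has last-iterate rate $\tilde O(\sqrt{(d/K+\sqrt d)/t})$, and the factor $d/K$ is necessary. With restarts, it converges linearly in strongly monotone games. We also treat convex action sets. There a coordinator can reach accuracy $\epsilon$ with $\mathrm{poly}(d)\cdot\tilde O(1/\epsilon)$ comparisons, and with polylogarithmic dependence on $1/\epsilon$ in quadratic games.

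## 1 Introduction

Monotone games [1] are a standard setting for multi-agent learning. They include convex-concave zero-sum games, zero-sum polymatrix games and linear Cournot markets. Their equilibria can be learned from gradients or from numerical payoffs [2, 3]. Agents trained from human feedback often have neither, and know only which of two actions is better.

Barakat [4] recently studied continuous games under such ordinal feedback. That paper shows that classical regret is not determined by what the agents observe, and it proves last-iterate convergence in ordinal potential games. Monotone games need not have an ordinal potential. This leaves a basic question:

> *Can the Nash equilibria of monotone games be learned from polynomially many comparisons?*

We answer yes whenever the pseudo-gradient has a Lipschitz Jacobian. Our algorithm, `Tremble-Sign`, rests on three ideas.

- **Partitioned sign updates.** Each agent perturbs its own block along a random $\pm1$ vector and moves in the preferred direction. Wang, Zhang and Ying [5] introduced this update for agents with one common objective. They showed that its progress is measured by the sum of the block norms of the gradient.
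- **The block-sum norm as a potential.** A game has no common objective to decrease. However, the mean sign update is a negative subgradient of a norm equivalent to the block-sum norm, evaluated at the pseudo-gradient. We build the Lyapunov function from that norm, so the unknown magnitudes never have to be estimated.
- **Trembling actions.** The norm has kinks, and smoothing it directly would require the scale of the payoffs. The agents instead add noise to their actions, which smooths the potential without this knowledge.

### 1.1 Main Contributions

**Uncoupled Algorithm.** `Tremble-Sign` uses one bit per agent per round and no communication. It needs neither the horizon nor any smoothness constant.

**Provable Rate of Convergence.** Theorem 1 gives a high-probability $\tilde O(t^{-1/2})$ bound for the last iterate. For $K\le\sqrt d$ equal blocks, its dimension factor is the size of one block, which is optimal (Proposition 1). Corollaries give linear convergence under strong monotonicity and cover noisy preferences with an unknown link. We know of no earlier polynomial bound for this class of games under purely ordinal feedback.

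**Constrained Games.** Theorem 2 handles convex action sets using only feasible queries. Theorem 3 improves the dependence on the accuracy when a coordinator is available.

### 1.2 Related Work

**Ordinal feedback in games:** The closest work is [4], whose Theorem 5.2 gives almost-sure convergence in ordinal potential games. Section 2.3 exhibits a strongly monotone game outside that class. Liu et al. [6] compute coarse correlated equilibria from Plackett–Luce rankings by inverting the noise model to recover utilities. Exact comparisons permit no such inversion. Goldberg and Marmolejo-Cossío [7] study best-response queries, with polynomial bounds for bimatrix games in which one player has constantly many actions. Continuous best-response dynamics can cycle even in smooth strongly monotone games [8].

**Optimization from comparisons:** A single objective can be optimized from comparisons [5, 9, 10]. Recovering a gradient direction by bisection is also known [11, 12], and Lemma 3 is a version of that technique.

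**Fictitious play and Frank–Wolfe:** In continuous time, monotonicity makes a gap function decay along linearized best-response dynamics [13, 14]. The cancellation in Lemma 2 comes from this argument. In discrete time, Hough [15] proves asymptotic convergence, with rates on strongly convex sets, and Harks [16] obtains rates on polytopes under a coercivity condition. In general, fictitious play with adversarial ties can be exponentially slow [17]. Regularized variants have polynomial rates [18], but they use gradient magnitudes. Our trembles draw on randomized smoothing [19] and on perturbed-leader methods that add fictitious opponent actions [20].

## 2 Preliminaries

### 2.1 Games with Preference Feedback

**Continuous games.** Agent $k\in\{1,\dots,K\}$ chooses $x_k$ in a convex set $X_k\subseteq\mathbb R^{d_k}$ and has cost $f_k(x_k,x_{-k})$. Let $X=\prod_kX_k$ and $d=\sum_kd_k$. The pseudo-gradient is
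$$F(x)=(F_1(x),\dots,F_K(x)),\qquad F_k=\nabla_{x_k}f_k .$$
Until Section 5, we take $X=\mathbb R^d$ unless stated otherwise.

**Preference feedback.** At a profile $y$, agent $k$ submits two actions $a,a'$ and receives $O\in\{-1,+1\}$, where $+1$ means that $a$ is preferred. The answer has *tolerance* $\tau$ if
$$O\cdot\big(f_k(a',y_{-k})-f_k(a,y_{-k})\big)\ge-\tau. \tag{1}$$
Exact comparisons have $\tau=0$. Subject to (1), the answer may depend arbitrarily on earlier rounds, on $y$, on the agent's own query and on private randomness. It does not depend on the other agents' current queries. The agent need not observe $y_{-k}$.

Exact comparisons are unchanged by any strictly increasing transformation of $f_k$, even one that depends on $x_{-k}$. It therefore suffices that some game with the given preferences satisfies our assumptions.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The letter $C$ denotes a universal constant that may change between lines, and $\tilde O$ hides logarithmic factors. The history before round $t$ is $\mathcal F_t$. The effective dimension is
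$$n=\max_kd_k+\sqrt d\ \ge\ d/K+\sqrt d .$$

### 2.3 Why the Usual Analysis Fails

Take two scalar agents with $f_1=x_1^2/2+3x_1x_2$ and $f_2=x_2^2/2-3x_1x_2$. This game is strongly monotone, with equilibrium $0$. On $\{\pm1\}^2$ it is matching pennies, so it has no ordinal potential.

Local comparisons reveal the field $\operatorname{sign}F$. For weights $c_1,c_2>0$, the quantity $\sum_kc_kx_k\operatorname{sign}F_k(x)$ equals $c_2-2c_1$ at $(2,-1)$ and $c_1-2c_2$ at $(1,2)$. At least one of these is negative. Hence no weighted Euclidean distance to the equilibrium decreases along all small sign steps.

## 3 Algorithm

The input is a radius $R$ such that some equilibrium $x^*$ has $\max_k\|x_k^*\|\le R$.

> **Algorithm 1: `Tremble-Sign`**
>
> Set $x_0=0$, $\ \sigma=3R$, $\ \delta_t=\sigma\sqrt{\dfrac{nK}{d(t+1)}}$ and $h_t=\dfrac{\sigma}{d(t+1)^{3/2}}$.
>
> In round $t=0,1,\dots$, each agent $k$ independently does the following.
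>
> 1. **Tremble.** Draw $z_{t,k}\sim\mathcal N(0,I)$ and set $y_{t,k}=x_{t,k}+\delta_tz_{t,k}$.
> 2. **Perturb.** Draw $v_{t,k}$ uniformly from $\{\pm1\}^{d_k}$.
> 3. **Compare.** At $y_t$, submit $a=y_{t,k}+h_tv_{t,k}$ and $a'=y_{t,k}-h_tv_{t,k}$, and receive $O_{t,k}$.
> 4. **Average.** Set $s_{t,k}=\sigma O_{t,k}v_{t,k}$ and $x_{t+1,k}=x_{t,k}+\dfrac{s_{t,k}-x_{t,k}}{t+1}$.

Steps 2 and 3 are a two-sided form of the partitioned comparison of [5]. Together the agents select a point $s_t$ from the random *menu*
$$S_t=\prod_k\{-\sigma v_{t,k},\,+\sigma v_{t,k}\}.$$
Since the menu is a product, $K$ bits suffice to approximately minimize $\langle F(y_t),\cdot\rangle$ over its $2^K$ points. This holds whatever the relative scales of the agents' costs.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Definition 1 (Block-sum norm [5]).** For $g=(g_1,\dots,g_K)$, let $\|g\|_{\mathcal P}=\sum_k\|g_k\|$.

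**Assumption 1.** The map $F$ is differentiable, and for all $x,x'\in X$,
$$\langle F(x)-F(x'),x-x'\rangle\ge0,$$
$$\|F(x)-F(x')\|\le L\|x-x'\|,\qquad\|\nabla F(x)-\nabla F(x')\|\le\rho\|x-x'\|.$$

The game is *$\mu$-strongly monotone* if the first left-hand side is at least $\mu\|x-x'\|^2$. A Lipschitz Jacobian is also assumed for numerical payoff feedback in [3].

Monotonicity makes each $f_k$ convex in $x_k$. The unconstrained Nash equilibria are therefore the zeros of $F$. Moreover, the gains from unilateral deviations of length at most $R$ sum to at most $R\|F(x)\|_{\mathcal P}$.

### 4.2 Rate of Convergence

**Theorem 1.** *Let Assumption 1 hold on $\mathbb R^d$, and let some equilibrium satisfy $\max_k\|x_k^*\|\le R$. Suppose the answers in round $t$ have tolerance at most $Lh_t^2$. Put $M=L+3\rho R\sqrt K$. For every $p\in(0,1)$, with probability at least $1-p$, Algorithm 1 satisfies*
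$$\frac1K\|F(x_t)\|_{\mathcal P}\le CMR\sqrt{\frac{n\ln(t/p)}{t}}\qquad\text{for all }t\ge t_0:=\lceil8n\ln(36n/p)\rceil .$$
*Moreover, the distance from $x_t$ to the set of Nash equilibria tends to zero almost surely.*

The next three statements are proved in Appendix C.

**Corollary 1.** *Suppose also that the game is $\mu$-strongly monotone and that a bound $\kappa\ge M/\mu$ is known. For $\epsilon\le R/2$, restarting Algorithm 1 gives $\|x-x^*\|\le\epsilon$ with probability at least $1-p$ after $\tilde O(nK^2\kappa^2)\log(R/\epsilon)$ rounds. The hidden factor depends on $\epsilon$ only through $\log\log(R/\epsilon)$.*

**Corollary 2.** *Suppose that, given the past, each answer is correct with probability at least $\frac12+\varsigma(|\Delta|)$, independently across agents. Here $\Delta$ is the cost difference, and $\varsigma$ is nondecreasing and positive on $(0,\infty)$. In round $t$, replace each comparison by the majority of*
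$$\left\lceil\frac{\ln(2K(t+1)^2/p)}{2\,\varsigma(Lh_t^2)^2}\right\rceil$$
*answers. Then the bound of Theorem 1 holds with probability at least $1-2p$.*

Only a lower bound on the link is used, so the link may vary across agents and profiles. The total cost is polynomial if $\varsigma$ vanishes at most polynomially at zero.

**Proposition 1.** *Let $d_k=d/K$ for all $k$, and let $\alpha<1/8$. Any algorithm that guarantees $\frac1K\|F(x)\|_{\mathcal P}\le\alpha LR$ with probability $1/2$ needs at least $\frac d2\log_2\frac1{8\alpha}-1$ comparisons in total. This holds even with coordination, exact answers, $\rho=0$ and $\mu=L$.*

Two consequences follow.

- For $K\le\sqrt d$ equal blocks and a fixed small $\alpha$, reaching $\frac1K\|F(x)\|_{\mathcal P}\le\alpha MR$ takes $\tilde\Theta(d/K)$ rounds.
- For bounded $K$ and $\kappa$, Corollary 1 matches the lower bound $\Omega(d\log(R/\epsilon))$ up to its hidden factor.

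### 4.3 Proof of Theorem 1

We state the two main lemmas for a general menu so that Section 5 can reuse them. For a uniformly bounded random compact set $S$, define
$$\varphi(g)=\mathbb E\max_{s\in S}\langle-g,s\rangle,\qquad\Psi_\delta(x)=\langle F(x),x\rangle+\mathbb E\,\varphi\big(F(x+\delta z)\big).$$
The tremble $z$ is either standard Gaussian or *bounded*. The latter means that its coordinates are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$.

Suppose $\varphi$ is $D$-Lipschitz. Then $\varphi\circ F$ is $LD$-Lipschitz. Since $\mathbb E\|z\|\le\sqrt d$,
$$|\Psi_\delta(x)-\Psi_{\delta'}(x)|\le LD\sqrt d\,|\delta-\delta'|. \tag{2}$$

**Lemma 1 (Smoothing).** *Let $\psi$ be $\Lambda$-Lipschitz on $\mathbb R^d$, and let $P(x)=\mathbb E\psi(x+\delta z)$.*

1. *For either tremble, $\nabla P$ is $(\pi\Lambda/\delta)$-Lipschitz.*
2. *Let $z$ be Gaussian. Let $u$ have independent centered blocks with $\mathbb Eu_ku_k^\top\preceq a^2I$ and $\|u_k\|\le2a\sqrt{d_k}\le\delta$. Then $\mathbb EP(x+u)-P(x)\le3\Lambda a^2\sqrt d/\delta$.*

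**Lemma 2 (Drift).** *Let Assumption 1 hold. Let $S$ be independent of $z$, let $\varphi$ be $D$-Lipschitz, and let $M\ge L+\rho D$. Fix $\|x\|\le2D$ and $\gamma\in(0,1]$, and put $y=x+\delta z$. Let $s\in S$ be a random point such that:*

*(a) $\langle F(y),s\rangle\le\min_{s'\in S}\langle F(y),s'\rangle+\zeta$;*

*(b) $s=m+e$ with $\|m\|\le D$, and given $(z,m)$ the blocks $e_k$ are independent and centered, with $\mathbb Ee_ke_k^\top\preceq\sigma^2I$ and $\|e_k\|\le2\sigma\sqrt{d_k}$.*

*Assume one of the following:*

*(G) $X=\mathbb R^d$, $z$ is Gaussian, and $2\gamma\sigma\sqrt{d_k}\le\delta$ for all $k$;*

*(B) $z$ is bounded, $\sigma=0$, and $X$ contains the ball of radius $\delta\sqrt d+3\gamma D$ around $x$.*

*Then $x^+=x+\gamma(s-x)$ satisfies*
$$\mathbb E\Psi_\delta(x^+)\le(1-\gamma)\Psi_\delta(x)+2\zeta+C\gamma M\left[D\delta\sqrt d+\frac{\gamma D(D^2+\sigma^2\sqrt d)}{\delta}+\gamma(D^2+\sigma^2d)\right].$$

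The proofs are in Appendices A and B. We now apply the lemmas to Algorithm 1 with
$$D=\sigma\sqrt K,\qquad\gamma_t=\frac1{t+1},\qquad\alpha_t=\sqrt{n\gamma_t}.$$
In this notation $\delta_t=\alpha_tD/\sqrt d$ and $M=L+\rho D$.

**Step 1: the potential controls the block-sum norm.** For the menu $S_t$ we have $\varphi(g)=\sigma\sum_k\mathbb E|\langle g_k,v_k\rangle|$. Khintchine's inequality, in the form of [5, Lemma 4], states that
$$\|g_k\|/\sqrt3\le\mathbb E|\langle g_k,v_k\rangle|\le\|g_k\|.$$
So $\varphi$ is a norm with $\sqrt3R\|g\|_{\mathcal P}\le\varphi(g)\le D\|g\|$. By monotonicity and $F(x^*)=0$,
$$\langle F(x),x\rangle\ge\langle F(x),x^*\rangle\ge-R\|F(x)\|_{\mathcal P}.$$
Consequently,
$$\Psi_0(x)\ge\tfrac R2\|F(x)\|_{\mathcal P}. \tag{3}$$

**Step 2: the comparisons satisfy (a) and (b).** Drop the index $t$. By smoothness, the cost difference in (1) is within $Lh^2d_k$ of $-2h\langle F_k(y),v_k\rangle$. Hence
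$$O_k\langle F_k(y),v_k\rangle\le\frac{\tau+Lh^2d_k}{2h}\le Lhd_k.$$
Agent $k$ thus loses at most $2\sigma Lhd_k$ against its better menu item. So (a) holds with
$$\zeta_t=2\sigma Lh_td=2L\sigma^2\gamma_t^{3/2}\le2\gamma_t\alpha_tMD^2.$$

For (b), let $m_t=\mathbb E[s_t\mid\mathcal F_t,z_t]$ and $e_t=s_t-m_t$. Under this conditioning the blocks $s_{t,k}$ are independent, with second moment $\sigma^2I$ and norm $\sigma\sqrt{d_k}$. It follows that $\|m_{t,k}\|\le\sigma$, and every requirement of (b) holds.

**Step 3: the iterates stay bounded.** We have $x_t=\frac1t\sum_{i<t}(m_i+e_i)$. Pinelis's inequality [21] states that vector martingale differences of norm at most $c$ satisfy
$$\mathbb P\Big(\Big\|\sum_{i<t}e_i\Big\|\ge r\Big)\le2e^{-r^2/(2tc^2)}.$$
Here we may take $c=2D\sqrt n$, because $\sigma\sqrt d\le D\sqrt n$. Choosing $r=tD$ gives $\mathbb P(\|x_t\|>2D)\le2e^{-t/(8n)}$. The event
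$$\mathcal E=\{\|x_t\|\le2D\text{ for all }t\ge t_0\}$$
therefore fails with probability at most $18ne^{-t_0/(8n)}\le p/2$.

**Step 4: the drift.** For $t\ge t_0\ge4n$ we have $\alpha_t\le1$ and $2\gamma_t\sigma\sqrt{d_k}\le\sigma\sqrt{\gamma_t}\le\delta_t$, so (G) holds. The three terms in the bracket of Lemma 2 are
$$\alpha_tD^2,\qquad\frac{\sqrt d+d/K}{n}\,\alpha_tD^2,\qquad\frac{1+d/K}{n}\,\alpha_t^2D^2,$$
and each is at most $\alpha_tD^2$. By (2), changing $\delta_t$ to $\delta_{t+1}$ costs at most $\gamma_t\alpha_tLD^2$. With $U_t=t\,\Psi_{\delta_t}(x_t)$, we obtain
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t+C\alpha_tMD^2\qquad\text{whenever }t\ge t_0\text{ and }\|x_t\|\le2D. \tag{4}$$

**Step 5: telescoping.** We have $\|F(0)\|\le L\|x^*\|\le LD$. Hence each $\Psi_\delta$ is $8MD$-Lipschitz on the ball of radius $3D$, and $U_{t_0}\le Ct_0MD^2$ on $\mathcal E$. If $t\ge t_0$ and $\|x_t\|\le2D$, then $\|x_{t+1}-x_t\|\le3\gamma_tD\sqrt n\le D$. The martingale differences
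$$Z_t=\mathbf 1\{\|x_t\|\le2D\}\big(U_{t+1}-\mathbb E[U_{t+1}\mid\mathcal F_t]\big)$$
therefore satisfy $|Z_t|\le48MD^2\sqrt n$.

Apply Azuma's inequality with failure probability $p/(4t^2)$ at each $t$. With probability at least $1-p/2$,
$$\sum_{i=t_0}^{t-1}Z_i\le CMD^2\sqrt{nt\ln(t/p)}\qquad\text{for all }t\ge t_0.$$
On this event and $\mathcal E$, sum (4) and use $\sum_{i<t}\alpha_i\le2\sqrt{nt}$. Together with (2), this gives
$$\Psi_0(x_t)\le\frac{U_t}{t}+\alpha_tLD^2\le CMD^2\left(\frac{t_0}{t}+\sqrt{\frac{n\ln(t/p)}t}\right).$$
Since $t_0/t\le\sqrt{t_0/t}$, the second term absorbs the first. The stated bound follows from (3) and $D^2=9R^2K$.

On the same event the iterates are bounded and $F(x_t)\to0$, so every limit point is an equilibrium. The algorithm does not depend on $p$, so letting $p\to0$ gives almost-sure convergence. ∎

## 5 Constrained Games

Now let each $X_k$ be compact and convex, and let comparisons be exact. After translating and passing to affine hulls, we may assume
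$$\{\|x\|\le b\}\subseteq X\subseteq\{\|x\|\le D\}.$$
This includes mixed strategies in finite games. Assumption 1 is needed only on $X$. In this section $M=L+\rho D+\|F(0)\|/D$, so $\|F\|\le2MD$ on $X$. We measure accuracy by
$$\operatorname{Gap}(x)=\max_{s\in X}\langle F(x),x-s\rangle\ \ge\ \sum_k\Big(f_k(x)-\min_{a\in X_k}f_k(a,x_{-k})\Big).$$

The menu is now a slightly shrunken copy of $X$. Selecting from it takes several comparisons.

**Lemma 3.** *Let $S=\prod_kS_k\subseteq X$ be compact, and let $X$ contain the ball of radius $h$ around $y$. Using $O(d_k\log(2D/h))$ feasible comparisons at $y$, each agent $k$ can find $s_k\in S_k$ such that*
$$\langle F(y),s\rangle\le\min_{s'\in S}\langle F(y),s'\rangle+4MhD\sqrt d.$$

Given $\alpha\in(0,b/(6D)]$ and $p\in(0,1)$, set
$$S=\Big(1-\frac{3\alpha D}b\Big)X,\qquad T=\Big\lceil\frac{\sqrt d}{\alpha^2}\ln\frac d{\alpha p}\Big\rceil,\qquad\delta=\frac{\alpha D}{\sqrt d},\qquad h=\frac{\alpha D}{4T\sqrt d}.$$
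Run Algorithm 1 with bounded trembles of constant size $\delta$, and obtain $s_t$ from Lemma 3 at $y_t$.

**Theorem 2.** *This uncoupled algorithm makes only feasible queries, and agent $k$ makes $\tilde O(d_k\sqrt d/\alpha^2)$ of them. With probability at least $1-p$,*
$$\operatorname{Gap}(x_T)\le C\alpha MD^3/b.$$

A coordinator can apply implicit steps to the same potential, with no trembles.

**Theorem 3.** *Let $0<\epsilon\le MD^2$. A deterministic coordinator that knows $M$ and $\rho$ can find $x$ with $\operatorname{Gap}(x)\le\epsilon$ using*
$$O\left(\Big(d^5+\frac{d^7\rho D^3}{\epsilon}\Big)\log^3\frac{2dMD^3}{b\epsilon}\right)$$
*feasible comparisons.*

Monotone quadratic games and zero-sum polymatrix games have $\rho=0$, so for them the bound is polylogarithmic in $1/\epsilon$. The proofs are in Appendices D and E.

## 6 Conclusion

Preferences alone suffice to learn equilibria of monotone games with a Lipschitz Jacobian at a polynomial rate. The proof turns the block-sum norm of [5] from a measure of progress into a Lyapunov function.

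We have not shown that the exponent $1/2$ is optimal for uncoupled rules, or that the term $\sqrt d$ is needed when $K>\sqrt d$. We also do not settle whether a polynomial bound holds when $F$ is only Lipschitz.

# Appendix

## A Proof of Lemma 1

The gradient $\nabla\psi$ exists almost everywhere, has norm at most $\Lambda$, and satisfies $\nabla P(x)=\mathbb E\nabla\psi(x+\delta z)$.

**Part 1.** Let $q$ be the density of $z$. Its Fisher information matrix is $I$ in the Gaussian case and $\pi^2I$ in the bounded case. By Cauchy–Schwarz, $\int|\langle\nabla q,u\rangle|\le\pi\|u\|$. The densities of $x+\delta z$ and $x+u+\delta z$ are therefore within $\pi\|u\|/\delta$ in $L^1$. This proves the claim.

**Part 2.** View each $u_k$ as a vector in $\mathbb R^d$ supported on block $k$. We first add a single block to a fixed point $x'$. For $\lambda\in[0,1]$, let $\ell_\lambda(z)$ be the likelihood ratio of $\mathcal N(\lambda u_k/\delta,I)$ to $\mathcal N(0,I)$. Then
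$$\nabla P(x'+\lambda u_k)-\nabla P(x')=\mathbb E_z\big[\nabla\psi(x'+\delta z)(\ell_\lambda(z)-1)\big].$$
Since $\|u_k\|\le\delta$,
$$\mathbb E_z(\ell_\lambda-1)^2=e^{\lambda^2\|u_k\|^2/\delta^2}-1\le\frac{8\lambda^2a^2d_k}{\delta^2}.$$
Take the inner product with $u_k$, apply Cauchy–Schwarz and integrate over $\lambda$:
$$P(x'+u_k)-P(x')-\langle\nabla P(x'),u_k\rangle\le\frac{a\sqrt{2d_k}}\delta\Big(\mathbb E_z\langle\nabla\psi(x'+\delta z),u_k\rangle^2\Big)^{1/2}.$$
Averaging over $u_k$ and using Jensen's inequality gives
$$\mathbb EP(x'+u_k)-P(x')\le\frac{a^2\sqrt{2d_k}}\delta\Big(\mathbb E\|\nabla_k\psi(x'+\delta z)\|^2\Big)^{1/2}. \tag{5}$$

To combine the blocks, let $Y_\theta=x+\sum_kB_ku_k$, where the $B_k$ are independent Bernoulli$(\theta)$ variables. Let $Y_\theta^{(k)}$ omit the $k$-th summand. The expectation $\mathbb EP(Y_\theta)$ is multilinear in the $K$ inclusion probabilities, so
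$$\frac{\mathrm d}{\mathrm d\theta}\mathbb EP(Y_\theta)=\sum_k\mathbb E\big[P(Y^{(k)}_\theta+u_k)-P(Y_\theta^{(k)})\big].$$
Restricting to the event $B_k=0$ shows that
$$(1-\theta)\,\mathbb E\|\nabla_k\psi(Y^{(k)}_\theta+\delta z)\|^2\le\mathbb E\|\nabla_k\psi(Y_\theta+\delta z)\|^2.$$
The right-hand sides sum over $k$ to at most $\Lambda^2$. By (5), Jensen and Cauchy–Schwarz, the derivative is at most $\Lambda a^2\sqrt{2d}/(\delta\sqrt{1-\theta})$. Integrating over $[0,1]$ gives the bound with constant $2\sqrt2\le3$. ∎

## B Proof of Lemma 2

Write $\Psi=\Psi_\delta=Q+P$, where $Q(x)=\langle F(x),x\rangle$ and $P(x)=\mathbb E\varphi(F(x+\delta z))$. Lemma 1 applies to $P$ with $\Lambda=LD$. In case (B), first extend $\varphi\circ F$ to $\mathbb R^d$ by composing with the projection onto $X$. Every point at which $F$ is evaluated below lies in $X$.

Let $J=\nabla F(x)$ and $w=\mathbb Es-x=\mathbb Em-x$, so that $\|w\|\le3D$.

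**First-order term.** The menu is independent of $z$ and contains $s$. Together with (a), this gives
$$P(x)\le-\mathbb E\langle F(y),s\rangle+\zeta,\qquad P(x-\gamma w)\ge-\mathbb E\langle F(y-\gamma w),s\rangle. \tag{6}$$
Since $\mathbb E[e\mid z]=0$, we may replace $s$ by $m$ in both expectations. The Lipschitz Jacobian gives
$$\|F(y-\gamma w)-F(y)+\gamma Jw\|\le\rho\gamma\|w\|\big(\delta\|z\|+\gamma\|w\|\big).$$
Subtracting the two bounds in (6) and using $\mathbb Em=x+w$, we get
$$P(x)-P(x-\gamma w)\le-\gamma\langle Jw,x+w\rangle+\zeta+C\gamma\rho D^2(\delta\sqrt d+\gamma D). \tag{7}$$
By Lemma 1(1),
$$\gamma\langle\nabla P(x),w\rangle\le P(x)-P(x-\gamma w)+C\gamma^2LD^3/\delta. \tag{8}$$

For $Q$ we have $\langle\nabla Q(x),w\rangle=\langle Jw,x\rangle+\langle F(x),w\rangle$. The first bound in (6) yields
$$\langle F(x),w\rangle\le\mathbb E\langle F(y),m\rangle+LD\delta\sqrt d-Q(x)\le-\Psi(x)+\zeta+LD\delta\sqrt d. \tag{9}$$
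When we combine (7), (8) and (9), the terms $\langle Jw,x\rangle$ cancel:
$$\gamma\langle\nabla\Psi(x),w\rangle\le-\gamma\Psi(x)-\gamma\langle Jw,w\rangle+2\zeta+C\gamma M\Big[D\delta\sqrt d+\gamma D^2+\frac{\gamma D^3}\delta\Big]. \tag{10}$$
Monotonicity gives $\langle Jw,w\rangle\ge0$, so that term can be dropped.

**Second-order terms.** Let $u=\gamma(s-x)$. Then $\mathbb Eu=\gamma w$ and $\mathbb E\|u\|^2\le\gamma^2(9D^2+\sigma^2d)$. Since $\|x\|\le2D$,
$$\begin{aligned}Q(x+u)-Q(x)-\langle\nabla Q(x),u\rangle&=\langle F(x+u)-F(x)-Ju,x\rangle+\langle F(x+u)-F(x),u\rangle\\&\le M\|u\|^2.\end{aligned}$$

For $P$, split $u=\gamma(m-x)+\gamma e$. In case (G), apply Lemma 1(2) to $\gamma e$ conditionally on $(z,m)$, with $a=\gamma\sigma$. In case (B), $e=0$. Then apply Lemma 1(1) to $\gamma(m-x)$, whose norm is at most $3\gamma D$. This gives
$$\mathbb EP(x+u)\le P(x)+\gamma\langle\nabla P(x),w\rangle+\frac{C\gamma^2LD(D^2+\sigma^2\sqrt d)}\delta.$$
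Adding the bounds for $Q$ and $P$ and inserting (10) proves the lemma. ∎

## C Proofs of Corollaries 1 and 2 and Proposition 1

**Corollary 1.** Strong monotonicity gives $\mu\|x-x^*\|\le\|F(x)\|\le\|F(x)\|_{\mathcal P}$. By Theorem 1, after $\tilde O(nK^2\kappa^2)$ rounds we have $\|x_t-x^*\|\le R/2$. Move the origin to $x_t$, halve $R$ and restart. The constant $M$ does not increase. Repeat $j=\lceil\log_2(R/\epsilon)\rceil$ times, with failure probability $p/j$ each time. ∎

**Corollary 2.** Consider a query with $|\Delta|>Lh_t^2$. By the Azuma–Hoeffding inequality, its majority is wrong with probability at most $p/(2K(t+1)^2)$. These probabilities sum to at most $p$ over all agents and rounds. Correcting every such wrong majority defines an oracle covered by Theorem 1. The corrected run coincides with the actual run with probability at least $1-p$. ∎

**Proposition 1.** Let $f_k(x)=\frac L2\|x_k-a_k\|^2$, with the $a_k$ independent and uniform in balls of radius $R$ around the origin. A successful output has $\|x_k-a_k\|\le2\alpha R$ for at least $K/2$ agents. For a fixed $x$, this has probability at most $2^K(2\alpha)^{d/2}\le(8\alpha)^{d/2}$.

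Once its random seed is fixed, an algorithm with at most $N$ comparisons has at most $2^N$ possible outputs. Hence $2^N(8\alpha)^{d/2}\ge1/2$. ∎

## D Proofs of Lemma 3 and Theorem 2

**Lemma 3.** Fix an agent, and let $g=F_k(y)$ and $\nu=Mh$. For a unit vector $u$, comparing $y_k-hu$ with $y_k+hu$ returns a sign $o(u)$ with $o(u)\langle g,u\rangle\ge-\nu$.

In any two-dimensional subspace we can find a unit vector nearly orthogonal to $g$, as follows. One comparison gives antipodal unit vectors $a^+,a^-$ with
$$\langle g,a^+\rangle\ge-\nu,\qquad\langle g,a^-\rangle\le\nu.$$
Query the midpoint of an arc joining them, and let it replace the endpoint whose sign it receives. Both inequalities are preserved. Since $\|g\|\le2MD$, after $\lceil\log_2(2\pi D/h)\rceil$ halvings we have $|\langle g,a^+\rangle|\le2\nu$.

Start with $u$ equal to the first coordinate vector. For $i=1,\dots,d_k-1$, run this bisection in the plane spanned by $u$ and the $(i+1)$-th coordinate vector. Call the result $a_i$, and replace $u$ by a unit vector of that plane orthogonal to $a_i$. Finally, orient $u$ by one comparison so that $\langle g,u\rangle\ge-\nu$.

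The vectors $a_1,\dots,a_{d_k-1},u$ form an orthonormal basis. Hence $\hat g_k=\max\{\langle g,u\rangle,0\}\,u$ satisfies $\|\hat g_k-g\|\le2\nu\sqrt{d_k}$.

The agent outputs a minimizer $s_k$ of $\langle u,\cdot\rangle$ over $S_k$. Then $s$ minimizes $\langle\hat g,\cdot\rangle$ over $S$. The claim follows because $\|\hat g-F(y)\|\le2\nu\sqrt d$ and $S$ has diameter at most $2D$. ∎

**Theorem 2.** The iterates lie in $S$, and $X$ contains the ball of radius $3\alpha D$ around every point of $S$. Since $\delta\|z\|\le\alpha D$ and $h\le\alpha D$, all queries are feasible. Lemma 3 gives their number, and it gives condition (a) with $\zeta=\alpha MD^2/T$.

The menu is deterministic and its function $\varphi$ is $D$-Lipschitz. Condition (b) holds with $m=s$ and $\sigma=0$. Condition (B) holds for $t\ge t_1=\lceil3/\alpha\rceil$. For $t_1\le t<T$, Lemma 2 therefore yields
$$(t+1)\,\mathbb E[\Psi_\delta(x_{t+1})\mid\mathcal F_t]\le t\,\Psi_\delta(x_t)+CMD^2\Big(\alpha+\frac{\sqrt d}{\alpha(t+1)}\Big).$$

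On $S$, the function $\Psi_\delta$ is at most $CMD^2$ and is $CMD$-Lipschitz. Each step has length at most $2D/(t+1)$, so the martingale differences of $t\,\Psi_\delta(x_t)$ are bounded by $CMD^2$. Azuma's inequality and (2) give, with probability at least $1-p$,
$$\Psi_0(x_T)\le CMD^2\left(\frac{t_1}T+\alpha+\frac{\sqrt d\ln T}{\alpha T}+\sqrt{\frac{\ln(1/p)}T}\right)\le C\alpha MD^2.$$
Here $\Psi_0(x)=\max_{s\in S}\langle F(x),x-s\rangle$. Replacing $S$ by $X$ adds at most $(3\alpha D/b)\cdot2MD^2$. ∎

## E Proof of Theorem 3

Set $\alpha=\epsilon/(4MD^2)$, $S=(1-\alpha)X$ and $N=d^2+d$. Let
$$\gamma=\min\Big\{1,\frac{\alpha M}{36N\rho D}\Big\},\qquad\beta=\frac{\gamma\alpha MD^2}{3N},\qquad r=\frac\beta{15D},$$
with $\gamma=1$ if $\rho=0$. As before, $\Psi_0(x)=\max_{s\in S}\langle F(x),x-s\rangle$.

**Implicit steps.** Given $x\in S$, let $H(s)=F(x+\gamma(s-x))$. Suppose we can find $s\in S$ with
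$$\max_{s''\in S}\langle H(s),s-s''\rangle\le\gamma\alpha MD^2. \tag{11}$$
Put $x^+=x+\gamma(s-x)$. Monotonicity gives $\langle F(x^+),x-s\rangle\le\langle F(x),x-s\rangle$, and so
$$\Psi_0(x^+)\le(1-\gamma)\langle F(x^+),x-s\rangle+\gamma\alpha MD^2\le(1-\gamma)\Psi_0(x)+\gamma\alpha MD^2.$$
Start from $x=0$, where $\Psi_0\le MD^2$. After $\lceil\gamma^{-1}\ln(1/\alpha)\rceil$ steps we have $\Psi_0\le2\alpha MD^2$. Then $\operatorname{Gap}\le4\alpha MD^2=\epsilon$.

**Affine models.** It remains to achieve (11). For $\theta=(g,A)\in\mathbb R^N$, let $H_\theta(s)=g+As/D$. Let $\Theta$ be the Euclidean ball of radius $r$ around the unknown parameter
$$\big(F(x)-\gamma\nabla F(x)x,\ \ \gamma D\nabla F(x)+rI\big).$$
For every $\theta\in\Theta$, the symmetric part of $A$ is positive semidefinite. Also $\|H_\theta-H\|\le2\rho\gamma^2D^2+\frac52r$ on $S$. Therefore
$$|\langle H_\theta(s)-H(s),s-s'\rangle|\le4\rho\gamma^2D^3+5Dr\le\tfrac23\beta\qquad(\theta\in\Theta,\ s,s'\in S). \tag{12}$$

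We use the shallow-cut ellipsoid lemma [22, Section 3.3]. Let $E\subset\mathbb R^N$ be an ellipsoid with center $\hat\theta$, let $\ell\ne0$ be linear, and let $\omega=\max_{\theta\in E}\ell(\theta-\hat\theta)$. The lemma states that
$$\{\theta\in E:\ell(\theta-\hat\theta)\ge-\omega/(2N)\}$$
lies in an explicit ellipsoid of volume at most $e^{-c/N}\operatorname{vol}E$, for a universal $c>0$.

**The search.** Start with a ball $E\supseteq\Theta$ of radius $CMD\sqrt d$ around the origin. Repeat the following, where $\hat\theta=(\hat g,\hat A)$ is the current center.

1. If $u^\top\hat Au<0$ for some $u$, cut with $\ell(\theta)=u^\top Au$ and begin the next iteration. This keeps $\Theta$.
2. Otherwise, find $s\in S$ with $\langle H_{\hat\theta}(s),s-s''\rangle\le0$ for all $s''\in S$. This monotone affine variational inequality has a solution because $S$ is compact and convex, and solving it needs no queries.
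3. Apply Lemma 3 at $x+\gamma(s-x)$ with $h=\min\{\alpha b,\ \beta/(12MD\sqrt d)\}$. It returns $s'$ that minimizes $\langle H(s),\cdot\rangle$ over $S$ up to $\beta/3$.
4. Let $\ell(\theta)=\langle H_\theta(s),s-s'\rangle$. If $\omega\le2N\beta$, return $s$. Otherwise cut with $\ell$.

In step 4 we have $\ell(\hat\theta)\le0$ and $\langle H(s),s-s'\rangle\ge-\beta/3$. By (12), every $\theta\in\Theta$ satisfies $\ell(\theta-\hat\theta)\ge-\beta$. So when $\omega>2N\beta$, the cut keeps $\Theta$.

When $\omega\le2N\beta$, we have $\ell\le2N\beta$ on $\Theta\subseteq E$. Using (12) again,
$$\max_{s''\in S}\langle H(s),s-s''\rangle\le2N\beta+\tfrac23\beta+\tfrac13\beta\le\gamma\alpha MD^2,$$
which is (11).

**Counting.** The ellipsoid always contains a ball of radius $r$, so the search ends after $O(N^2\log(MDd/r))$ iterations. Each iteration uses $O(d\log(2D/h))$ comparisons. There are $O\big((1+d^2\rho D^3/\epsilon)\log(1/\alpha)\big)$ implicit steps. Since $\rho D\le M$, all three logarithms are $O\big(\log(2dMD^3/(b\epsilon))\big)$. Multiplying these counts proves the theorem. ∎
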